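# Low-Rank High-Order Tensor Completion via Scaled Gradient Descent at the Optimal Sampling Rate, for Every Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of an order-$d$ tensor of low t-SVD rank from a random subset of its entries. The known guarantees for scaled gradient descent (ScaledGD) require a sampling rate that is quadratic in the rank and the incoherence, and quartic in the condition number $\kappa$. We prove linear convergence at a sampling rate that is linear in the rank and the incoherence and does not involve $\kappa$. The method uses one sample throughout, needs no projection, and finds the multi-rank itself. Its initialization takes $\log_2\kappa+O(1)$ truncated t-SVDs. For the Fourier and cosine transforms, the sampling rate is optimal up to a factor depending only on $d$, provided the leverage scores satisfy a mild upper bound. Without that bound we lose the square of a doubly logarithmic factor. For the Fourier transform, the rate depends on the leverage scores only through their average over the slices.

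## 1 Introduction

Videos, hyperspectral images and similar multiway data often become low-rank, slice by slice, after a transform along their trailing modes. The tensor singular value decomposition (t-SVD) describes this structure (Kilmer et al., 2013; Qin et al., 2022). Tensor completion asks for such a tensor $\mathcal X_\star$, of size $n_1\times\cdots\times n_d$, when each entry is revealed independently with probability $p$. Write
$$N=n_3\cdots n_d,\qquad D=(n_1+n_2)N,\qquad n_{(1)}=n_1\vee n_2,\qquad n_{(2)}=n_1\wedge n_2 .$$

Convex methods compute a full t-SVD in every iteration, whereas ScaledGD (Tong et al., 2021) updates two thin factors. Our starting point is Theorem 2 of the manuscript *Fast and Provable Low-Rank High-Order Tensor Completion via Scaled Gradient Descent*, cited below as Anonymous. It states that projected ScaledGD with step size $\eta$ converges at rate $1-0.6\eta$ when
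$$p\gtrsim \Big(\frac1\ell\vee\mu r\kappa^4\ell\Big)\frac{\mu r\log(n_{(1)}\ell)}{n_{(2)}}. \tag{1}$$
Here $r$ is the t-SVD rank, $\mu$ is the incoherence, and $\ell$ is the scale of the transform. Thus the iteration count is free of $\kappa$, but the sample size is not. Moreover, for the discrete Fourier transform (DFT) one has $\ell=N$, and the normalization of $\mu$ forces $\mu\ge N$. Condition (1) then fails for every $p\le1$ once $N^3>n_{(2)}$.

We keep the ScaledGD update, delete the projection, and replace the single spectral step by a short sequence of spectral steps with decreasing thresholds. This gives the convergence rate $1-0.9\eta$ under much weaker sampling conditions. The table lists sufficient values of $p\,n_{(2)}$, with one logarithm omitted.

| Transform | Condition (1) | Theorem 1 below |
|---|---|---|
| DFT | $\mu^2r^2\kappa^4N$ | $2^d\mu r/N$ |
| Discrete cosine transform (DCT) | $\mu^2r^2\kappa^4$ | $4^d\mu r$ |
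| Any unitary transform | $\mu^2r^2\kappa^4$ | $\gamma\mu r$, where $\gamma\le N\le\mu$ |

The last column acquires a factor $(\log\log D)^2$ if the mild leverage bound in Theorem 1(a) fails. Proposition 2 gives a lower bound that matches Theorem 1(a) for the DFT and the DCT.

**Outline.** Earlier work is discussed in Section 2, and notation is fixed in Section 3. Section 4 contains the algorithm, the results and the plan of the proof. Section 5 lists what remains open. Complete proofs are in the Appendix.

## 2 Related Work

Tensor nuclear norm minimization has recovery guarantees that are linear in the rank (Zhang & Aeron, 2017; Lu et al., 2018; Qin et al., 2022). Song et al. (2020) express the sample size through the sum of the multi-rank. Among nonconvex methods, the alternating minimization of Liu et al. (2020) uses fresh samples at each step. The third-order ScaledGD theorem of Wu (2025) has the same quadratic and quartic dependences as (1).

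More is known for matrices. Nuclear norm minimization attains the lower bound $p\asymp\mu r\log n/n$ of Candès & Tao (2010), as shown by Hariri (2026a) and Yan et al. (2026). Cai et al. (2026) come within a factor $\log(n\kappa)$ or $\log(2\mu r\kappa)$ of it with Riemannian methods and a multiscale initialization on independent subsamples.

The closest work is Hariri (2026b), which attains the optimal matrix rate for every $\kappa$ by smooth spectral continuation on a single sample. The overall strategy of our initialization appears there for matrices: a smooth threshold, an expansion in nested copies of the mask, and a refined count that pays for the growth of the Taylor coefficients. Cumulant expansions with transfer operators are used in Hariri (2026a), and related bounds on graph sums are due to Mingo & Speicher (2012). Soft thresholding with decreasing thresholds is older (Mazumder et al., 2010).

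The matrix theorems do not apply to tensors. Each observation mixes all transformed slices, and in the block-circulant form of a tensor each mask variable occurs $N$ times. Individual slices may also be fully coherent. Our two main additions are the following.

- A moment bound for the tensor mask (Lemma 10). For the DFT, a repeated observation imposes a linear equation over a finite abelian group. We extract one factor of the *average* leverage from each equation, using the syndrome trellis of coding theory (Bahl et al., 1974).
- An analysis of unprojected ScaledGD that starts at constant relative error in the spectral norm (Lemma 5). The number of spectral steps therefore depends on neither the dimensions nor the target accuracy.

## 3 Notations and Preliminaries

Tensors may be real or complex. We allow any $d\ge2$ and assume $D\ge16$. The trailing indices are merged into one index $g$ with $N$ values. As in Anonymous, the Kronecker product of the transform matrices is $\sqrt\ell\,\Phi$ with $\Phi$ unitary. The transformed slices of a tensor $\mathcal Z$ are
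$$Z_s=\sqrt\ell\sum_g\Phi_{sg}\,\mathcal Z(:,:,g),\qquad s\in[N].$$
The t-product $*$, the conjugate transpose $(\cdot)^T$, the inverse and the t-SVD act on these slices separately. We have $\|\mathcal Z\|=\max_s\|Z_s\|$ and $\|\mathcal Z\|_F^2=\ell^{-1}\sum_s\|Z_s\|_F^2$. For an odd function $f$, the tensor $f(\mathcal Z)$ is obtained by applying $f$ to the singular values of every $Z_s$.

**Definition 1 (Transform constant).** For $\phi\in\mathbb C^N$, let $\|\phi\|_\Phi$ be the largest $\ell_1$ norm of a row or column of $\Phi\operatorname{diag}(\phi)\Phi^*$. Let $\gamma$ be the infimum of $\sum_u\|\phi_u\|_\Phi\|\psi_u\|_\Phi$ over all finite decompositions $\mathbf 1[g=g']=\sum_u\phi_u(g)\psi_u(g')$.

The norm $\|\cdot\|_\Phi$ is submultiplicative under pointwise products. Lemma 6 shows that $\gamma\le1$ for the DFT, $\gamma\le4^{d-2}$ for the DCT, and $\gamma\le N$ for every transform. Throughout,
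$$K=\lceil10\log_2D\rceil\le3D,\qquad \Lambda=\sum_{j=1}^K\frac1j=\log\log D+O(1).$$

## 4 Main Results

### 4.1 Problem Formulation

Fix $\mathcal X_\star\ne0$. Its $s$-th transformed slice has rank $r_s\ge0$ and compact SVD $U_s\Sigma_sV_s^*$. Put $s_r=\sum_sr_s$. Let $\bar\sigma_1$ and $\bar\sigma_{s_r}$ be the largest and smallest nonzero singular values over all slices, and let $\kappa=\bar\sigma_1/\bar\sigma_{s_r}$. We observe $\mathcal P_\Omega(\mathcal X_\star)$, where $\Omega\sim\mathrm{Ber}(p)$ and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

**Definition 2 (Coherence).** Let $\mathcal I=[n_1]\sqcup[n_2]$. The leverage score $\nu_{s,i}$ is $\|U_s^*e_i\|^2$ if $i\in\mathcal I$ is a row index, and $\|V_s^*e_i\|^2$ if it is a column index. Set
$$\nu_{\max}=\max_{s,i}\nu_{s,i},\qquad \nu_{\rm av}=\max_i\frac1N\sum_s\nu_{s,i},\qquad
\nu=\begin{cases}\nu_{\max}\wedge2^{d-2}\nu_{\rm av}&\text{for the DFT},\\ \gamma\,\nu_{\max}&\text{otherwise.}\end{cases}$$

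The scores sum to $2s_r$, so $\nu_{\max}\ge\nu_{\rm av}\ge2/D$.

Anonymous uses incoherence in the form $\|\mathcal U_\star\|_{2,\infty}^2\le\mu r/(n_1\ell)$, and likewise for $\mathcal V_\star$. For the DFT this is exactly Definition 13 of that paper. It implies $\mu\ge N$ and $\nu_{\max}\le N\nu_{\rm av}\le\mu r/n_{(2)}$, which gives the table in Section 1.

### 4.2 Proposed Algorithm

We use a smoothed soft threshold. With $u_{-1},u_0,\dots,u_K$ independent and uniform on $[0,1]$, define
$$\tau=1+u_{-1}+u_0+\sum_{j=1}^K\frac{u_j}{j\Lambda}\in[1,4],\qquad f(y)=\operatorname{sgn}(y)\,\mathbb E(|y|-\tau)_+ .$$
This is the classical smoothing by repeated averaging (Hörmander, 1983, §1.3). The function $f$ is a deterministic spline that vanishes on $[-1,1]$.

**Algorithm 1 (ScaledGD with annealed spectral initialization).**

*Input:* $\mathcal P_\Omega(\mathcal X_\star)$, $p$, the transform, a number of rounds $T_0$, and a step size $\eta$.

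*Initialization.* Let $\lambda_0$ be the smallest integer power of $2$ that is at least $2\|p^{-1}\mathcal P_\Omega(\mathcal X_\star)\|$. Put $\lambda_t=2^{-t}\lambda_0$ and $\mathcal Z_0=0$. For $0\le t<T_0$, set
$$\mathcal Z_{t+1}=\lambda_t\,f\Big(\lambda_t^{-1}\big(\mathcal Z_t+p^{-1}\mathcal P_\Omega(\mathcal X_\star-\mathcal Z_t)\big)\Big). \tag{2}$$
Write $\mathcal Z_{T_0}=\mathcal U*\mathcal S*\mathcal V^T$, keeping only the nonzero singular values in each slice, so that slices may have different widths. Set $\mathcal L_0=\mathcal U*\mathcal S^{1/2}$ and $\mathcal R_0=\mathcal V*\mathcal S^{1/2}$.

*Scaled gradient updates.* With $\mathcal G_t=p^{-1}\mathcal P_\Omega(\mathcal L_t*\mathcal R_t^T-\mathcal X_\star)$, set
$$\begin{aligned}\mathcal L_{t+1}&=\mathcal L_t-\eta\,\mathcal G_t*\mathcal R_t*(\mathcal R_t^T*\mathcal R_t)^{-1},\\ \mathcal R_{t+1}&=\mathcal R_t-\eta\,\mathcal G_t^T*\mathcal L_t*(\mathcal L_t^T*\mathcal L_t)^{-1}.\end{aligned}\tag{3}$$

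**Theoretical guarantees.**

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that either*

*(a) $p\ge C\nu\log D$ and $\nu\vee\nu_{\max}\le\exp(-(\log\log D)^3)$, or*

*(b) $p\ge C\nu\log D\,(\log\log D)^2$.*

*Fix $T_0\ge\log_2\kappa+C$. With probability at least $1-D^{-10}$, the tensor $\mathcal Z_{T_0}$ has the same multi-rank as $\mathcal X_\star$, and for all $0<\eta\le2/3$ and $t\ge0$ the iterates (3) are well defined and satisfy*
$$\|\mathcal L_t*\mathcal R_t^T-\mathcal X_\star\|\le(1-0.9\eta)^t\,1000\cdot2^{-T_0}\bar\sigma_1\le(1-0.9\eta)^t\,0.01\,\bar\sigma_{s_r}.$$

The Frobenius error is at most $\sqrt{2s_r/\ell}$ times the spectral error. With $\lceil\frac12\log_2(2s_r)\rceil$ further rounds it is therefore at most $(1-0.9\eta)^t\,0.01\,\bar\sigma_{s_r}/\sqrt\ell$.

Each round of (2) needs only the singular values above $\lambda_t$, and the proof shows that slice $s$ has at most $r_s$ of them. The price of removing $\kappa$ from the sample size is thus $\log_2\kappa+O(1)$ truncated t-SVDs in place of one. Any upper bound on $\kappa$ suffices to choose $T_0$.

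The leverage bound in (a) is mild, because $\exp((\log\log D)^3)$ grows more slowly than every power of $D$. For the DFT, write $\nu_{\rm av}=\mu_0s_r/(Nn_{(2)})$, so that $\mu_0=1$ for flat scores. Then (a) asks for
$$O\big(2^d\mu_0\,s_r\,n_{(1)}\log D\big)$$
observations, while the model has on the order of $s_rn_{(1)}$ parameters. The next result adapts the missed-row argument of Candès & Tao (2010). It shows that the coherence factor and the whole logarithm, including $\log N$, are necessary.

**Proposition 2.** *Let $n_1=n_2=n$, and let $r,m$ be positive integers with $rm\le n$. For every transform there is a tensor with all $r_s=r$, $\kappa=1$ and $\nu_{\max}=\nu_{\rm av}=1/m$ for which the following holds. If $p\le\frac12\wedge\frac{\log(nN)}{4m}$, then with probability at least $1-e^{-\sqrt{nN}}$ it agrees on $\Omega$ with other tensors of the same multi-rank, whose leverage scores and condition numbers are arbitrarily close to its own.*

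### 4.3 Proof Outline

The iterates depend on the sample, so concentration inequalities do not apply to them directly. We instead show that every error is a combination, with bounded coefficients, of a fixed list of polynomials in the mask.

Let $\mathbb A$ be the algebra of $D\times D$ block-diagonal matrices with $N$ blocks, each indexed by $\mathcal I\times\mathcal I$. The dilation $\widehat{\mathcal Z}\in\mathbb A$ of a tensor has blocks $\begin{pmatrix}0&Z_s\\Z_s^*&0\end{pmatrix}$. Let $M=\widehat{\mathcal X}_\star$, let $P$ be the orthogonal projector onto its range, and put
$$Q=I-P,\qquad B=P+D^{-1/2}Q .$$

Let $\xi_{ijg}=p^{-1}\mathbf 1[(i,j,g)\in\Omega]-1$. Define a linear map $H:\mathbb A\to\mathbb A$ as follows. For a row index $i$ and a column index $j$,
$$\begin{aligned}(HA)_s(i,j)&=\sum_{g,s'}\xi_{ijg}\,\Phi_{sg}\overline{\Phi_{s'g}}\,A_{s'}(i,j),\\ (HA)_s(j,i)&=\sum_{g,s'}\xi_{ijg}\,\overline{\Phi_{sg}}\Phi_{s'g}\,A_{s'}(j,i),\end{aligned}\tag{4}$$
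and all other entries are zero. Then $H(A^*)=(HA)^*$, and $H\widehat{\mathcal Z}$ is the dilation of $p^{-1}\mathcal P_\Omega(\mathcal Z)-\mathcal Z$.

**Definition 3 (Words).**

- A *letter* is a deterministic matrix $BA'B$ with $A'\in\mathbb A$ and $\|A'\|\le1$.
- A *word* is a nonempty formal product of letters and brackets. It is *anchored* if one of its factors is a letter.
- A *bracket* is an expression $H(\Gamma)$, where $\Gamma$ is an anchored word.

The degree $\deg\Gamma$ is the number of brackets at all depths. A bracket is *interior* if the product in which it is a factor has a bracket to its left and a bracket to its right. The number of interior brackets at all depths is $\iota(\Gamma)$.

Every contraction $A=PAP$ in $\mathbb A$ is a letter. So is every element of $\mathbb A$ with norm at most $1/D$.

**Definition 4 (Families).** A *family* $\mathscr W$ is a deterministic countable list of words $\Gamma$ with weights $w_\Gamma\ge0$. Put
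$$\operatorname{mass}\mathscr W=\sum_\Gamma w_\Gamma\,400^{-\deg\Gamma}\Lambda^{-\iota(\Gamma)},\qquad \operatorname{size}\mathscr W=\sum_\Gamma w_\Gamma\,2^{\deg\Gamma}\|\Gamma\| .$$
The family is *admissible* if its mass is finite and its words are anchored and have degree less than $K$. It *dominates* a matrix $E$ if $E=\sum_\Gamma a_\Gamma w_\Gamma\Gamma$, where the sum converges absolutely and the scalars $|a_\Gamma|\le1$ may depend on $\Omega$.

The mass is deterministic and the size is random. Families are added by concatenating lists, and are multiplied or passed through $H$ term by term. We write $\mathscr W_{<K}$ for the words of degree less than $K$. Three facts follow from the definitions.

**(F1)** Mass and size are additive and submultiplicative, and $\operatorname{mass}H\mathscr W=\operatorname{mass}\mathscr W/400$. Domination respects sums, products and $H$. The matrices dominated by $\mathscr W$ form an absolutely convex set and have norm at most $\operatorname{size}\mathscr W$.

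**(F2)** Dropping the words of degree at least $K$ changes a dominated matrix by at most $2^{-K}\operatorname{size}\mathscr W$ in norm.

**(F3)** Let $\mathscr C$ list the matrix units of $\mathbb A$ divided by $D$, each with weight $D^{-2}$. It has mass at most $1$ and dominates every element of $\mathbb A$ with norm at most $D^{-3}$.

The only probabilistic input is the following lemma.

**Lemma 3.** *Under (a) or (b), each admissible family $\mathscr W$ satisfies*
$$\operatorname{size}\mathscr W\le2\operatorname{mass}\mathscr W,\qquad \operatorname{size}H\mathscr W\le\frac{\operatorname{mass}\mathscr W}{400\Lambda}$$
*with probability at least $1-6D^{-19}$. When both inequalities hold, we call $\mathscr W$ regular.*

The next two lemmas treat the two phases of the algorithm.

**Lemma 4.** *Run (2) with a deterministic $\lambda_0\ge\bar\sigma_1$. There are admissible families $\mathscr W_0,\mathscr W_1,\dots$ of mass at most $20$, at most $3K^2D$ of them distinct, with the following property. If all are regular, then for every $t$ the family $\mathscr W_t$ dominates $(M-\widehat{\mathcal Z}_t)/\lambda_t$, and slice $s$ of $\mathcal Z_t$ has rank at most $r_s$.*

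**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathscr W$ be admissible with mass at most $20$, and let $0<\lambda\le c_0\bar\sigma_{s_r}$. Then there is an admissible family $\mathscr V$ such that, whenever $\mathscr V$ is regular, the iterates (3) are well defined and*
$$\|\mathcal L_t*\mathcal R_t^T-\mathcal X_\star\|\le200\lambda(1-0.9\eta)^t\qquad(t\ge0,\ 0<\eta\le2/3).$$
*This holds for all initial factors that have width $r_s$ in slice $s$ and whose dilated error is dominated by $\lambda\mathscr W$.*

*Proof of Theorem 1.* If the family consisting of the letter $M/\bar\sigma_1$ is regular, then $\|HM\|\le\bar\sigma_1/800$. In that case $\lambda_0$ is one of the at most three powers of $2$ in $[\bar\sigma_1,5\bar\sigma_1]$.

For each of these values, take the families of Lemma 4. Take also the family of Lemma 5 for $\mathscr W=\mathscr W_{T_0}$ and $\lambda=\lambda_{T_0}\le5\cdot2^{-C}\bar\sigma_{s_r}$. In total there are at most $81D^3+4$ families, so by Lemma 3 all are regular with probability at least $1-D^{-10}$.

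On this event, $\|\mathcal Z_{T_0}-\mathcal X_\star\|\le40\lambda_{T_0}<\bar\sigma_{s_r}$. Slice $s$ of $\mathcal Z_{T_0}$ therefore has rank exactly $r_s$, and Lemma 5 gives the bound. ∎

## 5 Conclusion

With an annealed initialization, neither the sample size nor the convergence rate of ScaledGD depends on the condition number. For the DFT and the DCT of any fixed order, the sampling rate in Theorem 1(a) is optimal up to a constant.

We have not removed the factor $(\log\log D)^2$ in case (b). For other transforms $\gamma$ may be large, and we make no claim of optimality. The absolute constants in the proof are large, and we report no experiments.

## References

Anonymous. Fast and provable low-rank high-order tensor completion via scaled gradient descent. Manuscript under double-blind review.

L. Bahl, J. Cocke, F. Jelinek, and J. Raviv. Optimal decoding of linear codes for minimizing symbol error rate. *IEEE Trans. Inf. Theory*, 1974.

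J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

E. Candès and T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026a.

E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026b.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

M. Kilmer, K. Braman, N. Hao, and R. Hoover. Third-order tensors as operators on matrices. *SIAM J. Matrix Anal. Appl.*, 2013.

X.-Y. Liu, S. Aeron, V. Aggarwal, and X. Wang. Low-tubal-rank tensor completion using alternating minimization. *IEEE Trans. Inf. Theory*, 2020.

C. Lu, J. Feng, Z. Lin, and S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. *IJCAI*, 2018.

R. Mazumder, T. Hastie, and R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *JMLR*, 2010.

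J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.

W. Qin, H. Wang, F. Zhang, J. Wang, X. Luo, and T. Huang. Low-rank high-order tensor completion with applications in visual data. *IEEE Trans. Image Process.*, 2022.

G.-J. Song, M. Ng, and X. Zhang. Tensor completion by multi-rank via unitary transformation. arXiv:2012.08784, 2020.

T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.

T. Wu. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696, 2025.

H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

Z. Zhang and S. Aeron. Exact tensor completion using t-SVD. *IEEE Trans. Signal Process.*, 2017.

## A Proof of Main Result

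### A.1 Technical Lemmas

#### A.1.1 Transforms and Constrained Sums

**Lemma 6.** *For every transform, $\gamma\le N$. For the DFT, $\gamma\le1$. For the orthonormal DCT-II, $\gamma\le4^{d-2}$.*

*Proof.* Identify the tube indices with $G=\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d}$. Its characters satisfy $\mathbf 1[g=g']=N^{-1}\sum_u\chi_u(g)\overline{\chi_u(g')}$. The matrix $\Phi\operatorname{diag}(\chi_u)\Phi^*$ is unitary, so $\|\chi_u\|_\Phi\le\sqrt N$. For the DFT it is a permutation matrix. This proves the first two bounds.

The DCT of length $n$ has rows $\phi_u(g)=w_u\cos(u\vartheta_g)$, where $\vartheta_g=\pi(g+\frac12)/n$ and $w_u^2\in\{1/n,2/n\}$. We have
$$\phi_s\phi_u=\tfrac12w_sw_u\big(\cos((s+u)\vartheta)+\cos((s-u)\vartheta)\big).$$
Each cosine is zero or equals $\pm\phi_{s'}/w_{s'}$ for some $s'$. Hence $\|\phi_u\|_\Phi\le2/\sqrt n$, and the identity $\mathbf 1[g=g']=\sum_u\phi_u(g)\phi_u(g')$ gives $\gamma\le4$. These bounds multiply under Kronecker products. ∎

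**Lemma 7.** *Consider matrices indexed by a finite set $\mathsf X$, and put $\Pi_x=e_xe_x^*$. Let $B_0,\dots,B_{m+1}$ be Hermitian, and let $A_1',\dots,A_m'$ be contractions. Let $S\subseteq\mathsf X_0\times\cdots\times\mathsf X_m$, where $\mathsf X_w\subseteq\mathsf X$, be the solution set of an equation $\sum_w\psi_w(x_w)=0$ in an abelian group.*

*For a prefix $(x_0,\dots,x_{w-1})$, sum $B_w\Pi_xB_w$ over the values $x$ that follow this prefix in members of $S$. Let $\alpha_w^+$ be the largest norm of such a sum. Define $\alpha_w^-$ in the same way from suffixes $(x_{w+1},\dots,x_m)$ and the matrix $B_{w+1}$. Then*
$$\Big\|\sum_{x\in S}(B_0\Pi_{x_0}B_1)A_1'(B_1\Pi_{x_1}B_2)\cdots A_m'(B_m\Pi_{x_m}B_{m+1})\Big\|\le\prod_{w=0}^m\sqrt{\alpha_w^+\alpha_w^-}.$$

*Proof.* Assume $S\ne\emptyset$. Let $Y_w$ be the set of partial sums $\sum_{u\le w}\psi_u(x_u)$ for $x\in S$, so that $Y_{-1}=Y_m=\{0\}$. An edge at step $w$ is a triple $(y,x,y')\in Y_{w-1}\times\mathsf X_w\times Y_w$ with $y'=y+\psi_w(x)$. Paths through all the steps correspond bijectively to members of $S$. The sum therefore equals $T_0(I\otimes A_1')T_1\cdots(I\otimes A_m')T_m$, where
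$$T_w=\sum_{(y,x,y')}e_ye_{y'}^*\otimes B_w\Pi_xB_{w+1}.$$

Fix $y$ and a prefix that reaches it. The edges leaving $y$ have distinct labels $x$, and each label follows that prefix in some member of $S$. The symmetric statement holds for edges entering $y'$. For block vectors $u=(u_y)$ and $v=(v_{y'})$, Cauchy–Schwarz now gives
$$|\langle u,T_wv\rangle|\le\sum_{(y,x,y')}|e_x^*B_wu_y|\,|e_x^*B_{w+1}v_{y'}|\le\sqrt{\alpha_w^+\alpha_w^-}\,\|u\|\,\|v\|.\qquad∎$$

#### A.1.2 The Shrinkage Map

For Hermitian $A,W\in\mathbb A$, put $\Psi(A,W)=2\big(A-f(A+W)\big)$.

**Lemma 8.** *Let $A=PAP$. There is a finite list of monomials $A_0WA_1\cdots WA_j$, with $0\le j<K$ and nonnegative weights, such that:*

1. *Each $A_i$ is a letter or is absent, and every monomial contains a letter.*
2. *The total weight is at most $8$ for $j=0$, and at most $10^{j+1}\Lambda^{(j-2)_+}$ for each $j\ge1$.*
3. *For every Hermitian $W\in\mathbb A$, the weighted sum is within $2(2\Lambda\|W\|)^K$ of $\Psi(A,W)$.*

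*Proof.* Let $\rho$ be the density of $\tau$, so that $f''(y)=\rho(y)-\rho(-y)$. For $2\le j\le K$,
$$|\hat\rho(\omega)|\le\Big(1\wedge\frac4{\omega^2}\Big)\prod_{u=1}^{j-2}\frac{2u\Lambda}{|\omega|}.$$
Fourier inversion gives $f^{(j)}(y)=\int e^{\mathrm i\omega y}\,d\mu_j(\omega)$, with total variation $\|\mu_j\|\le3(2\Lambda)^{j-2}(j-2)!$. The function $1-f'$ has Fourier transform bounded by $8(1\wedge|\omega|^{-3})$. So the same representation holds for $j=1$, with $\|\mu_1\|\le5$.

Apply Duhamel's formula to $f(Y)=\int(e^{\mathrm i\omega Y}-I)(\mathrm i\omega)^{-1}d\mu_1(\omega)$. With $Y=A+uW$ and $1\le j\le K$,
$$\frac1{j!}\frac{d^j}{du^j}f(A+uW)=\int d\mu_j(\omega)\int_{\Delta_j}e^{\mathrm i\omega t_0Y}We^{\mathrm i\omega t_1Y}\cdots We^{\mathrm i\omega t_jY}\,dt .$$
Here the simplex $\Delta_j=\{t_i\ge0,\ \sum t_i=1\}$ has volume $1/j!$. The Taylor remainder of order $K$ is at most $\|\mu_K\|\|W\|^K/K!\le(2\Lambda\|W\|)^K$, which gives item 3.

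The constant term $2(A-f(A))$ is $8$ times a letter. For $j\ge1$, set $u=0$ and write each exponential as $I$ plus twice a letter. The term containing no letter is $f^{(j)}(0)W^j/j!=0$. The other terms contribute total weight at most $2\cdot3^{j+1}\|\mu_j\|/j!$ to $\Psi$, which gives item 2.

Finally, absorb phases into letters. The monomials form a compact subset of the finite-dimensional space of $j$-linear maps on $\mathbb A$. By Carathéodory's theorem, each integral equals a finite sum with the same total weight. ∎

**Lemma 9.** *Obtain $A^\flat$ from $A$ by replacing each eigenvalue $z$ with $0$ if $|z|<2^{-K}$, and with $2^K\operatorname{sgn}z$ if $|z|>2^K$. If $\|W\|\le1$, then*
$$\|\Psi(A,W)-\Psi(A^\flat,W)\|\le128D^22^{-K}.$$

*Proof.* We have $\Psi(A,W)=2(\varphi(A+W)-W)$ with $\varphi(y)=y-f(y)$. The function $\varphi$ is odd, $1$-Lipschitz, bounded by $4$, and constant on $[4,\infty)$.

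Move one eigenvalue $z$ of $A$, with unit eigenvector $v$. In an eigenbasis $(u_a)$ of $A+W$, labelled by eigenvalues, the derivative of $\varphi(A+W)$ with respect to $z$ has entries $\varphi[a,b]\langle u_a,v\rangle\langle v,u_b\rangle$. Here $\varphi[a,b]$ is the divided difference. These entries have modulus at most $1$. Also $|a-z|\,|\langle u_a,v\rangle|=|\langle u_a,Wv\rangle|\le1$.

Let $z\ge16$. An entry vanishes unless one of $a,b$, say $a$, is below $4$, and then $|\langle u_a,v\rangle|\le2/z$. If $b\le z/2$, then also $|\langle u_b,v\rangle|\le2/z$. If $b>z/2$, then $|\varphi[a,b]|\le32/z$. So every entry is at most $64/z^2$. Negative $z$ is symmetric.

Integrating in $z$, each of the at most $D$ replacements changes $\varphi(A+W)$ by at most $64D2^{-K}$. ∎

### A.2 Proof of Lemma 3

#### A.2.1 The Contribution of One Partition

Let $\Gamma$ be a word of degree $k$. List its letters at all depths from left to right as $A_1,\dots,A_m$. Place vertices $0,\dots,m$ so that $A_w$ lies between $w-1$ and $w$. A bracket enclosing $A_{a+1},\dots,A_b$ defines a *chord* $\{a,b\}$. The chords have two properties.

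*They form a forest.* Suppose there were a cycle, and choose a chord $e$ of it that no other chord of the cycle encloses. The word inside $e$ has a letter $A_w$ as a factor. The only chords passing over $A_w$ are $e$ and those enclosing $e$. So the cycle passes over $A_w$ exactly once, which is impossible.

*Each vertex is an end of at most two interior chords.* Chords with a common left end are nested, and all but the outermost are the first factor of their product. The same argument applies to right ends.

Expand $\Gamma$ using (4). Each vertex $w$ receives an index $i_w\in\mathcal I$. Each chord $e$ has a row end $e^+$ and a column end $e^-$, and contributes the variable $\xi$ with label $(i_{e^+},i_{e^-},g_e)$. There are at most $2^k$ choices $o$ of these orientations. We keep only those in which no vertex is both a row end and a column end, since the others contribute zero.

Let $\operatorname{cum}_j$ be the $j$-th cumulant of one variable $\xi$. Mixed cumulants of independent variables vanish and $\operatorname{cum}_1=0$. The moment–cumulant formula therefore gives
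$$\mathbb E\Gamma=\sum_o\sum_\pi\Big(\prod_{\mathsf b\in\pi}\operatorname{cum}_{|\mathsf b|}\Big)\Gamma_{o,\pi}. \tag{5}$$
Here $\pi$ runs over partitions of the chords with no singleton block. The matrix $\Gamma_{o,\pi}$ is obtained by replacing the product of the $\xi$'s with the indicator that labels agree within each block.

Fix $o$ and $\pi$, and put $c=k-|\pi|\ge k/2$. Within each block, identify all row ends with one another and all column ends with one another. This generates a partition of the vertices into *classes*. Define the *excess* $x$ by
$$\#\text{vertices}-\#\text{classes}=c+x,$$
and put $\beta=1\wedge2\nu_{\max}$.

**Lemma 10.** *We have $x\ge0$ and $\|\Gamma_{o,\pi}\|\le D(2\nu)^c\beta^x$.*

*Proof.* **Pivots.** Choose a representative $e_0$ in each block. Let $J$ be the $c\times(m+1)$ integer matrix with one row
$$(\mathbf 1_{e^+}-\mathbf 1_{e^-})-(\mathbf 1_{e_0^+}-\mathbf 1_{e_0^-})$$
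for each other chord $e$ of the block. The chords form a forest, so $J$ has rank $c$. Each row has Euclidean norm at most $2$.

Apply unimodular row operations until the last nonzero entries $a_1,\dots,a_c$ of the rows lie in distinct columns. Call these columns *pivots*. The product $\prod_u|a_u|$ is the modulus of a $c\times c$ minor of $J$, so Hadamard's inequality gives
$$\prod_u|a_u|\le2^c. \tag{6}$$
The indicator vector of every class lies in $\ker J$. Hence a pivot is never the leftmost vertex of its class. Exactly $c+x$ vertices are not leftmost in their class, so $x\ge0$.

**General transforms.** Take a decomposition from Definition 1 with cost $\gamma'$, and use it to expand each of the $c$ indicators $\mathbf 1[g_e=g_{e_0}]$. The result is a sum of products $\prod_e\phi_e(g_e)$, and the numbers $\prod_e\|\phi_e\|_\Phi$ sum to at most $(\gamma')^c$.

Summing over $g_e$ produces an entry of $\Phi\operatorname{diag}(\phi_e)\Phi^*$ or of its transpose. This entry links the slice index outside the bracket to the slice index inside it. Fix the outermost slice index and sum over the others, innermost first. The moduli of the products of these entries sum to at most $\prod_e\|\phi_e\|_\Phi$.

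With all slice indices fixed, what remains is a sum over indices $i_w$ that are constant on classes. Apply Lemma 7 with each $B_w$ equal to the appropriate block of $B$. Inserting the two outer factors $B_0$ and $B_{m+1}$ costs at most $\|B^{-1}\|^2\le D$.

Always $\alpha_w^\pm\le1$. The diagonal entries of $B^2$ are at most $1\wedge(\nu_{\max}+1/D)\le\beta$. So $\alpha_w^+\le\beta$ unless $w$ is leftmost in its class, and $\alpha_w^-\le\beta$ unless it is rightmost. Letting $\gamma'\to\gamma$ gives
$$\|\Gamma_{o,\pi}\|\le D\gamma^c\beta^{c+x}\le D(2\gamma\nu_{\max})^c\beta^x .$$

**The DFT.** Here $\Phi_{sg}=\chi_s(g)/\sqrt N$ for the characters $\chi_s$ of $G$. A unitary conjugation sends $A\in\mathbb A$ to the matrix indexed by $\mathcal I\times G$ with entries
$$\tilde A\big((i,h),(j,h')\big)=\frac1N\sum_s\overline{\chi_s(h-h')}\,A_s(i,j).$$
For a row index $i$ and a column index $j$, the map $H$ multiplies this entry and the transposed entry by $\xi_{i,j,h-h'}$. Each vertex now carries a pair $(i_w,h_w)$. The constraints say that $i_w$ is constant on classes and that $Jh=0$ in $G^c$.

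Apply Lemma 7 with every $B_w=\tilde B$. We have
$$\big\|\tilde B\Pi_{(i,h)}\tilde B\big\|\le\nu_{\rm av}+\frac1D\le2\nu_{\rm av},\qquad \Big\|\sum_h\tilde B\Pi_{(i,h)}\tilde B\Big\|\le\beta .$$
At a pivot $w$ with entry $a_u$, the prefix determines both $i_w$ and $a_uh_w$. Since $G$ is a product of $d-2$ cyclic groups, at most $|a_u|^{d-2}$ values of $h_w$ remain. Thus $\alpha_w^+\le2\nu_{\rm av}|a_u|^{d-2}$.

At the other $x$ vertices that are not leftmost, the prefix determines $i_w$, so $\alpha_w^+\le\beta$. By (6),
$$\prod_w\alpha_w^+\le(2^{d-1}\nu_{\rm av})^c\beta^x .$$
Exchanging left and right gives the same bound for $\prod_w\alpha_w^-$. Hence $\|\Gamma_{o,\pi}\|\le D(2^{d-1}\nu_{\rm av})^c\beta^x$. Together with the general bound and $\gamma\le1$, this proves the lemma. ∎

#### A.2.2 Summing over Partitions

**Lemma 11.** *Let $0<\varepsilon<1$. If (a) or (b) holds with $C$ large enough in terms of $\varepsilon$, then every word of degree $k\le4K$ satisfies*
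$$\|\mathbb E\Gamma\|\le2D^2\varepsilon^k\Lambda^{-\iota(\Gamma)}.$$

*Proof.* Put $\theta^2=8K\nu/p$. Under either hypothesis we may assume $\theta\le\varepsilon/36$.

**Cumulants.** If $p(e^R-1)\le\frac12$, Cauchy's estimate for $\log(1+p(e^z-1))$ on $|z|=R$ gives
$$|\operatorname{cum}_j|\le2(e^R-1)\,j!\,R^{-j}p^{1-j}\qquad(j\ge2).$$
Taking $R=1/3$ yields
$$|\operatorname{cum}_j|\le6^j(j-1)!\,p^{1-j}. \tag{7}$$
If $pe^{\Lambda^2}\le\frac12$ and $j\ge\Lambda^2$, taking $R=\Lambda^2$ improves (7) by a factor $\Lambda^{-2j}$.

**Pointers.** Discard the isolated vertices, which are singleton classes. At most $8K$ vertices remain. Root each tree of the forest, and order the vertices so that parents precede children. Each chord has a *tail*, its parent end, and a *head*, its child end. Order the chords by their heads.

Call a chord *old* if it is not the first in its block. There are $c$ old chords. Let each old chord point to an earlier chord of its block. A pointer system determines $\pi$, and each $\pi$ has exactly $\prod_{\mathsf b}(|\mathsf b|-1)!$ pointer systems.

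Since $(2\nu/p)^c\le\theta^k(4K)^{-c}$, equations (5) and (7) and Lemma 10 give
$$\|\mathbb E\Gamma\|\le D(12\theta)^k\max_o\sum_{\text{systems}}(4K)^{-c}\beta^x. \tag{8}$$
The sum is at most $\sum_c\binom kc(k/4K)^c\le2^k$. As $\iota(\Gamma)\le k$, the lemma follows whenever $\theta\Lambda\le\varepsilon/36$. This covers (b). After enlarging $C$, it also covers all $D$ below any fixed bound.

It remains to treat (a) when $D$ is large in terms of $\varepsilon$ and $\theta\Lambda>\varepsilon/36$. Then $p<8K\nu(36\Lambda/\varepsilon)^2$, and the bound on $\nu$ in (a) gives $pe^{\Lambda^2}\le\frac12$. Each term of (8) therefore gains a factor $\Lambda^{-2y}$, where $y$ is the number of chords in blocks of size at least $\Lambda^2$.

**Counting the systems.** The head of an old chord is never the first vertex of its class. Exactly $x$ other vertices are not first in their class, and we call them *accidental*.

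Call a class, and its vertices, *heavy* if more than $\sqrt K$ chords have an end in it, and *light* otherwise. There are at most $8\sqrt K$ heavy classes. Call an old chord *cheap* if its tail is light, and let $b$ be the number of cheap chords.

Fix $x$. Specify which chords are old and which are cheap, in at most $3^k$ ways. Specify the accidental vertices, each with an earlier vertex of its class, in at most $(8K)^{2x}$ ways.

Now reveal the pointers in order. When a chord is reached, the class relation on the vertices before its head is already determined. Indeed, each such vertex is first in its class, or accidental, or the head of a chord whose pointer is known.

A cheap chord must point to an earlier chord that meets the class of its tail, which leaves at most $\sqrt K$ choices. Any other old chord has at most $4K$ choices. So each specification has at most
$$(4K)^cK^{-b/2} \tag{9}$$
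pointer systems.

**Counting the interior chords.** Call a vertex *exceptional* if it is accidental or is the first vertex of a heavy class. There are at most $z=x+8\sqrt K$ exceptional vertices. Every heavy vertex is exceptional or is the head of an old chord.

If the chords of a block have two heavy ends, then the head of its first chord is exceptional. There are at most $z$ such blocks, and they contain at most $y+\Lambda^2z$ chords.

A heavy vertex is exceptional, or the head of a cheap chord, or the head of a chord with two heavy ends. So there are at most $z+b+y+\Lambda^2z$ heavy vertices.

A chord with a light tail is of one of three kinds.

- It is old, and hence cheap.
- It is first in its block and its head is heavy, and hence exceptional.
- It is first in its block and its head is light. Then the second chord of the block is cheap.

So there are at most $2b+z$ such chords. In total, at most $3b+y+(2+\Lambda^2)z$ vertices are tails. Each is an end of at most two interior chords, and therefore
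$$\iota(\Gamma)\le6b+2y+(4+2\Lambda^2)(x+8\sqrt K). \tag{10}$$

**Conclusion.** Recall that $K=\Theta(\log D)$, $\Lambda=\log\log D+O(1)$ and $\beta\le2\exp(-(\log\log D)^3)$. For large $D$,
$$\Lambda^6\le\sqrt K,\qquad 64K^2\beta\,\Lambda^{4+2\Lambda^2}\le\tfrac12,\qquad \Lambda^{8\sqrt K(4+2\Lambda^2)}\le D .$$
By (9) and (10),
$$\sum_{\text{systems}}(4K)^{-c}\beta^x\Lambda^{-2y}\le3^kD\,\Lambda^{-\iota(\Gamma)}\sum_{x\ge0}2^{-x}.$$
Thus $\|\mathbb E\Gamma\|\le2D^2(36\theta)^k\Lambda^{-\iota(\Gamma)}$, as required. ∎

#### A.2.3 From Moments to Regularity

Take $\varepsilon=1/6400$. Let $\Gamma$ have degree $1\le k\le K$, and put $q=\lceil K/k\rceil$. The word $(\Gamma\Gamma^*)^q$ has degree $2qk\in[2K,4K]$ and at least $2q\,\iota(\Gamma)$ interior brackets. If $\Gamma$ is a single bracket, it has $2q-2$ more.

We have $\mathbb E\|\Gamma\|^{2q}\le D\|\mathbb E(\Gamma\Gamma^*)^q\|$ and $2D^3\Lambda^2\le4^K\le2^{2qk}$. Lemma 11 therefore gives
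$$\big(\mathbb E\|\Gamma\|^{2q}\big)^{1/2q}\le(2\varepsilon)^k\Lambda^{-\iota(\Gamma)},$$
with a further factor $\Lambda^{-1}$ when $\Gamma$ is a bracket.

By Minkowski's inequality, the degree-$k$ parts of $\operatorname{size}\mathscr W$ and $\operatorname{size}H\mathscr W$ have $L^{2q}$ norms at most
$$4^{-k}\operatorname{mass}\mathscr W\qquad\text{and}\qquad 4^{-k}\,\frac{\operatorname{mass}\mathscr W}{400\Lambda}.$$
By Markov's inequality, each exceeds $2^k$ times its bound with probability at most $2^{-2qk}\le D^{-20}$. The degree-zero part of $\operatorname{size}\mathscr W$ is at most $\operatorname{mass}\mathscr W$, because letters are contractions. A union bound over at most $2K\le6D$ events, followed by summation over $k$, proves Lemma 3. ∎

### A.3 Proof of Lemma 4

Put $M_t=M/\lambda_t$ and $E_t=(M-\widehat{\mathcal Z}_t)/\lambda_t$. Since $f$ is odd, it commutes with dilation, and (2) becomes
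$$E_0=M_0,\qquad E_{t+1}=\Psi(M_t,HE_t).$$

**The families.** For each distinct matrix $M_t^\flat$, fix one expansion of $\Psi(M_t^\flat,W)$ from Lemma 8. Let $\mathscr W_0$ consist of the letter $M_0$ with weight $1$. Obtain $\mathscr U_t$ by substituting $H\mathscr W_t$ for $W$ in the expansion, and set
$$\mathscr W_{t+1}=(\mathscr U_t)_{<K}+\mathscr C .$$
Every monomial contains a letter, so all these words are anchored.

A monomial with $j$ copies of $W$ creates $(j-2)_+$ interior brackets. In the mass, these cancel the factor $\Lambda^{(j-2)_+}$ in its weight. So if $\operatorname{mass}\mathscr W_t\le20$, then
$$\operatorname{mass}\mathscr W_{t+1}\le1+8+\sum_{j\ge1}10^{j+1}20^{-j}=19 .$$

By induction on the degree, for $t\ge K$ the family $\mathscr W_t$ is determined by $M^\flat_{t-1},\dots,M^\flat_{t-K}$. The eigenvalues of $M_t$ double at each step, so the sequence $M_t^\flat$ changes at most $D(2K+2)$ times. Hence at most $K+1+KD(2K+2)\le3K^2D$ families are distinct.

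**Domination.** Assume that all $\mathscr W_t$ are regular, and that $\mathscr W_t$ dominates $E_t$. Then
$$\|HE_t\|\le\operatorname{size}H\mathscr W_t\le\frac1{20\Lambda},\qquad \operatorname{size}\mathscr U_t\le8+\sum_{j\ge1}10^{j+1}\Lambda^j(20\Lambda)^{-j}=18 .$$
By Lemma 9, Lemma 8 and (F2), the matrix $E_{t+1}$ is within
$$(128D^2+2+18)\,2^{-K}\le D^{-3}$$
of a matrix dominated by $(\mathscr U_t)_{<K}$. By (F3), $\mathscr C$ dominates the difference. So $\mathscr W_{t+1}$ dominates $E_{t+1}$, which completes the induction.

Finally, $\|HE_t\|<1$. By Weyl's inequality, slice $s$ of the argument of $f$ in (2) has at most $r_s$ singular values above $1$. Since $f$ vanishes on $[-1,1]$, the rank bound follows. ∎

### A.4 Proof of Lemma 5

Rescale so that $\bar\sigma_{s_r}=1$. Then $P$ and the pseudoinverse $M^\dagger$ are letters.

**The recursion.** Let $X=M+E$ be the dilation of $\mathcal L_t*\mathcal R_t^T$, and suppose that $\|E\|<1$. Then slice $s$ has rank exactly $r_s$, so the factors have full column rank and (3) is defined. Put $W=HE$, and let $P_X$ be the projector onto the range of $X$. Multiplying the two updates in (3) gives the next error,
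$$E^+=E-\eta\big((E+W)P_X+P_X(E+W)\big)+\eta^2(E+W)X^\dagger(E+W).$$

For small $\|E\|$, define
$$S=\sum_{j\ge0}(-M^\dagger E)^jM^\dagger,\qquad F=P+QES,\qquad Z=\sum_{j\ge0}(-SEQES)^jP .$$
On the range of $P$, the matrix $S$ inverts $PXP$ and $Z$ inverts $F^*F$. Also $F=XS$. Since $X$ and $P$ have equal rank, the Schur complement $X-XSX$ vanishes. Therefore $X=F(PXP)F^*$, and
$$QEQ=QESEQ,\qquad P_X=FZF^*,\qquad X^\dagger=FZSZF^* .$$

Using $EP+PE=E+PEP-QEQ$, we obtain
$$E^+=\mathsf L(E)+\eta\,\mathsf N(E,W),\qquad \mathsf L(E)=(1-\eta)E-\eta PEP, \tag{11}$$
where $\mathsf N(E,W)=-WP-PW+\mathsf R(E,W)$ and
$$\mathsf R(E,W)=QESEQ-(E+W)(P_X-P)-(P_X-P)(E+W)+\eta(E+W)X^\dagger(E+W).$$

Substitute the series above and $Q=I-P$. Then $\mathsf R$ is a sum of monomials in $E,W,P,M^\dagger$. Each has degree at least two in $(E,W)$ and contains $P$ or $M^\dagger$.

Form the *majorant* by replacing $\eta$ with $1$ and every coefficient with its modulus. The series are geometric, so there is an absolute constant $C_1$ with the following property: setting $P=M^\dagger=1$ and $E=W=a\le1/C_1$ in the majorant of $\mathsf R$ gives at most $C_1a^2$.

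**One family for all iterations.** Let $\mathscr N(\mathscr V)$ be the family obtained by substituting $(\mathscr V,H\mathscr V)$ into the majorant of $\mathsf N$. Its words are anchored. If $\operatorname{mass}\mathscr V\le100\lambda$ and $c_0$ is small enough, then (F1) gives
$$\operatorname{mass}\mathscr N(\mathscr V)\le\frac\lambda2+C_1(200\lambda)^2\le\lambda .$$
If $\mathscr V$ is also regular, the same bound holds for $\operatorname{size}\mathscr N(\mathscr V)$.

Define $\mathscr V$ by
$$\mathscr V=\mathscr U+2P\mathscr UP,\qquad \mathscr U=\lambda\mathscr W+10\,\mathscr N(\mathscr V)_{<K}+\lambda\mathscr C. \tag{12}$$
Precisely, iterate (12) from the empty list and take the increasing union. Each word is built from finitely many earlier words, so the union satisfies (12). Since $3(20+10+1)\le100$, every iterate has mass at most $100\lambda$, and so does the union. Thus $\mathscr V$ is admissible. It depends on neither $t$ nor $\eta$.

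**Induction.** Suppose $\mathscr V$ is regular. Put $\varrho=1-0.9\eta$, and let $E_t$ be the dilated error at step $t$. We show that $\varrho^t\mathscr V$ dominates $E_t$. This is true for $t=0$. Assume it for all $u<t$.

For such $u$ we have $\|E_u\|\le200\lambda$, so (11) applies. Since $\mathsf N$ has no constant term, $\varrho^u\mathscr N(\mathscr V)$ dominates $\mathsf N(E_u,HE_u)$. By (F2), the words of degree at least $K$ contribute at most $\varrho^u2^{-K}\lambda\le\varrho^u\lambda D^{-3}/10$. By (F3), $\mathsf N(E_u,HE_u)$ is therefore dominated by
$$\frac{\varrho^u}{10}\big(10\,\mathscr N(\mathscr V)_{<K}+\lambda\mathscr C\big).$$

Iterating (11) gives
$$E_t=\mathsf L^t(E_0)+\eta\sum_{u<t}\mathsf L^{t-1-u}\big(\mathsf N(E_u,HE_u)\big),$$
where
$$\mathsf L^j(E)=(1-\eta)^jE+\big((1-2\eta)^j-(1-\eta)^j\big)PEP .$$
For $\eta\le2/3$, the last coefficient has modulus at most $2(1-\eta)^j$. Moreover,
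$$(1-\eta)^t\le\varrho^t,\qquad \frac\eta{10}\sum_{u<t}(1-\eta)^{t-1-u}\varrho^u=\varrho^t-(1-\eta)^t\le\varrho^t .$$
By absolute convexity, $E_t$ is dominated by $\varrho^t(\mathscr U+2P\mathscr UP)=\varrho^t\mathscr V$. This completes the induction, and
$$\|E_t\|\le\varrho^t\operatorname{size}\mathscr V\le200\lambda\varrho^t .\qquad∎$$

### A.5 Proof of Proposition 2

Let the columns $v_1,\dots,v_r$ of $V$ be normalized indicators of disjoint subsets of $[n]$, each of size $m$. Let every transformed slice of $\mathcal X_\star$ equal $VV^*$. This tensor has the stated parameters.

For a pair $(i,g)$, consider the $m$ entries $(i,j,g)$ with $j$ in the support of $v_1$. All of them are unobserved with probability
$$(1-p)^m\ge e^{-2pm}\ge(nN)^{-1/2}.$$
These $nN$ events are independent, so at least one occurs with probability at least $1-e^{-\sqrt{nN}}$.

For such a pair, add $\varepsilon e_iv_1^*$ to the frontal slice $g$. The observations do not change, and the transformed slices become
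$$\big(V+\varepsilon\sqrt\ell\,\Phi_{sg}\,e_ie_1^*\big)V^* .$$
For small $\varepsilon\ne0$ they have rank $r$. Their singular values and leverage scores tend to those of $VV^*$ as $\varepsilon\to0$. ∎
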